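\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bT}{\bar T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Worst-case conservatism of dwell-time conditions for LPV systems with Lipschitz parameter dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clock- and parameter-dependent quadratic Lyapunov functions give sufficient stability conditions for Linear Parameter-Varying (LPV) systems whose parameters drift at speed at most $\nu$ and jump at most once every $\bT$ time units. We determine how much decay rate these conditions can lose compared with arbitrary Lyapunov norms. The systems have $n\ge2$ states, $N$ parameters in a box, and a state matrix that is $L$-Lipschitz with respect to the Lyapunov norm. Up to constants depending only on $N$, the worst-case loss is $(\log n)/\bT+\phi(n)\sqrt{L\nu}$, where $\phi(n)$ equals $1$ for one parameter, $(\log n)^{1/4}$ for two, and $n^{1/4-1/(2N)}$ for $N\ge3$. The lower bound holds however the Lyapunov matrix depends on the clock and on the parameters, and it comes from systems that are stable under arbitrary parameter variations. For Lyapunov functions that are forms of even degree $p$ in the state, with constants depending also on $p$, the factor $\phi(n)$ is $1$ if $N<p$ and $n^{(1-p/N)/4}$ if $N>p$. For $N=p\ge4$, our two bounds differ by a power of $\log n$.
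\end{abstract}

\section{Introduction}

LPV systems are classically analyzed with a constant Lyapunov matrix when the parameters vary arbitrarily, and with a parameter-dependent one when their rate is bounded \cite{Wu}. Extending the piecewise constant case treated in \cite{Briat15}, Briat and Khammash \cite{BK} considered parameters that both drift and jump. They obtained constant and minimum dwell-time conditions in which the Lyapunov matrix depends on the parameters and on a clock; see also \cite{Briat17}. Their computations show the certified dwell-time increasing with the rate bound, and improving with the degree of the polynomials used for the Lyapunov matrix. The conditions are only sufficient, so one would like to know how much conservatism remains when this degree is unrestricted.

Two lines of work bear on this question. On the qualitative side, parameter-dependent norms characterize the growth rate of such systems \cite{Wirth}. For switched systems, homogeneous polynomials give exact dwell-time conditions \cite{Chesi}, while no fixed degree suffices under arbitrary switching \cite{Mason}. On the quantitative side, the closest results concern discrete-time switching in dimension $n$. A common quadratic function estimates the joint spectral radius within the sharp factor $\sqrt n$ \cite{AndoShih,BNT}, mode-dependent ones do so within $n^{1/4}$ \cite{AJPR}, and guarantees for higher degrees are given in \cite{PJ}. These results suggest that jumps cost a decay rate of order $(\log n)/\bT$, where $\bT$ is the dwell-time. They say nothing about the drift, which is the new feature of \cite{BK}.

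The aim of this paper is to find the cost of both. We consider $N$ parameters in a box with rate bound $\nu$, a state matrix that is $L$-Lipschitz with respect to a Lyapunov norm of the system, and Lyapunov functions of even degree $p$ in the state. The case $p=2$ is that of \cite{BK}. We prove that the loss of decay rate is at most of order
\begin{equation}\label{eq:law}
\frac{\log n}{\bT}+\phi(n)\sqrt{L\nu},\qquad
\phi(n):=\begin{cases}
1&\text{if }N<p,\\
(\log n)^{(1-1/p)/2}&\text{if }N=p,\\
n^{(1-p/N)/4}&\text{if }N>p,
\end{cases}
\end{equation}
with constants depending only on $N$ and $p$. We then have matching examples in all cases except $N=p\ge4$, and in particular for every $N$ in the quadratic case. The square root of $\nu$ is familiar from frozen-time estimates \cite{Coppel}. The factor $\phi$ and its threshold are, to the best of our knowledge, new. For quadratic functions, the cost of the drift is independent of the state dimension with one parameter, unbounded with two, and polynomial with three or more. Raising the degree moves this threshold to $N=p$ but does not remove it. The threshold is that of the Sobolev embedding of $W^{1,p}$ into the bounded functions on the parameter box.

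\noindent\textbf{Outline.} Section \ref{sec:prelim} defines the tests and collects auxiliary results. The two bounds are proved in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}.

\noindent\textbf{Notations.} The Euclidean and maximum norms are $|\cdot|_2$ and $|\cdot|_\infty$. Distances, lengths and speeds in the parameter space are measured with $|\cdot|_\infty$. A norm $\|\cdot\|$ on $\R^n$ and its induced matrix norm share the same symbol. A matrix-valued function $A$ is $L$-Lipschitz for $\|\cdot\|$ if $\|A(\theta)-A(\eta)\|\le L|\theta-\eta|_\infty$. A form is a real homogeneous polynomial, and $t_+:=\max(t,0)$. The letters $c$ and $C$ denote positive constants that depend only on $N$ and $p$ and may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{LPV systems and dwell-time tests}

We consider the system
\begin{equation}\label{eq:sys}
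\dot x(t)=A(\rho(t))x(t),\qquad x(t)\in\R^n,\quad\rho(t)\in\cP,
\end{equation}
where $n\ge2$, $\cP\subset\R^N$ is a compact box with nonempty interior, and $A$ is Lipschitz. Let $\nu,\bT>0$. A \emph{flow path} is a continuous, piecewise $C^1$ parameter path of speed at most $\nu$. An admissible trajectory consists of flow paths separated by arbitrary jumps that are at least $\bT$ apart.

Let $p\ge2$ be even. We look for a function $V(\tau,\theta,x)$ that is a positive definite form of degree $p$ in $x$, with $C^1$ coefficients on $[0,\bT]\times\cP$, and such that
\begin{align}
\partial_\tau V+\partial_\theta V\mu+\partial_xV\,A(\theta)x&<0,\label{eq:flow}\\
V(0,\theta,x)-V(\bT,\eta,x)&\le0,\label{eq:jump}\\
\big[\partial_\theta V\mu+\partial_xV\,A(\theta)x\big]_{\tau=\bT}&<0\label{eq:stat}
\end{align}
for all $\tau\in[0,\bT]$, $\theta,\eta\in\cP$, $|\mu|_\infty\le\nu$ and $x\ne0$.

\begin{definition}
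The system passes the constant dwell-time test of degree $p$ if \eqref{eq:flow}--\eqref{eq:jump} have such a solution. It passes the minimum dwell-time test of degree $p$ if \eqref{eq:flow}--\eqref{eq:stat} have one.
\end{definition}

For $V=x^TS(\tau,\theta)x$, these are the conditions of Theorems 2 and 3 in \cite{BK} with derivative set $[-\nu,\nu]^N$. Condition \eqref{eq:stat} alone is the robust stability condition.

\subsection{Lyapunov norms}

The tests will be compared with the following certificates.

\begin{definition}\label{def:norm}
An $(\alpha,L)$-Lyapunov norm for \eqref{eq:sys} is a family of norms $\|\cdot\|_{\tau,\theta}$, continuous in $(\tau,\theta)\in[0,\infty)\times\cP$ and independent of $\tau$ for $\tau\ge\bT$, such that
\begin{enumerate}[(a)]
\item $\|x(t)\|_{\tau+t,\rho(t)}\le e^{-\alpha t}\|x(0)\|_{\tau,\rho(0)}$ along every flow path and for all $\tau,t\ge0$;
\item $\|x\|_{0,\theta}\le\|x\|_{\bT,\eta}$ for all $x$ and all $\theta,\eta\in\cP$;
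\item $A$ is $L$-Lipschitz for each of these norms.
\end{enumerate}
It is called constant if it depends on neither $\tau$ nor $\theta$.
\end{definition}

Such norms lose no decay rate, by the usual converse construction; see \cite{Wirth}. Suppose that $|x(t)|_2\le Me^{-\alpha t}|x(0)|_2$ along all admissible trajectories. Let $\|x\|_{\tau,\theta}$ be the supremum of $e^{\alpha t}|x(t)|_2$ over $t\ge0$ and over the trajectories that start from $(x,\theta)$ and do not jump before time $(\bT-\tau)_+$. This family satisfies (a) and (b), and (c) holds with some finite $L$. It is continuous because a trajectory can be preceded by a short flow path. Measuring $L$ in the Lyapunov norm makes the pair $(\alpha,L)$ independent of the state coordinates. With a constant Lyapunov norm, the system decays at rate $\alpha$ under arbitrary parameter variations.

For given $n,N,L,\nu,\bT$, the \emph{worst-case loss} of a test is the supremum of the rates $\alpha$ for which some system, on some box, has an $(\alpha,L)$-Lyapunov norm and fails the test. Adding a multiple of the identity to $A$ shifts all rates and preserves $L$. The worst-case loss is therefore also the largest amount by which the rate certified by the test can fall short of the rate of such a norm.

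\subsection{Auxiliary results}

By John's theorem \cite{John}, every norm $u$ on $\R^n$ admits a quadratic form $J$ with $J\le u^2\le nJ$. We take the form given by the ellipsoid of least volume containing the unit ball. This ellipsoid is unique, and hence depends continuously on $u$.

Let $\Sigma$ be the cone of sums of $p$-th powers of linear forms. It is closed, invariant under linear substitutions, and contains $J^{p/2}$ for every positive semidefinite quadratic form $J$ \cite{Reznick}. For $W\in\Sigma$, the function $W^{1/p}$ is a seminorm, and Young's inequality gives
\begin{equation}\label{eq:young}
\partial_xW(x)\,y\le(p-1)W(x)+W(y).
\end{equation}

The first lemma belongs to the circle of the Kreiss matrix theorem. It also follows, with a better exponent, from John's theorem and the sharp Euclidean bound of Li and Zhou \cite[Theorem 2.4]{LiZhou}. Any polynomial bound is enough here, so we give a short direct proof. Its last estimate uses an argument of \cite{BoydDoyle}.

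\begin{lemma}\label{lem:sym}
Let $F\in\R^{n\times n}$ be Hurwitz, with $\|e^{Ft}\|\le1$ for $t\ge0$ in some norm. Then there is a quadratic form $H$, nonincreasing along $\dot x=Fx$, such that $\|x\|^2/(16n^5)\le H(x)\le\|x\|^2$.
\end{lemma}

\begin{proof}
Choose coordinates in which $|x|_2\le\|x\|\le\sqrt n|x|_2$. Order the eigenvalues $\lambda_k$ of $F$ so that $\sigma_k:=-\operatorname{Re}\lambda_k$ is nondecreasing, and let
\[
Z_0:=I,\qquad Z_k:=(F-\lambda_kI)(F+\bar\lambda_kI)^{-1}Z_{k-1},\qquad
H_0(x):=\sum_{k=1}^n|(Z_k-Z_{k-1})x|_2^2 .
\]
Since $Z_n=0$, we have $H_0(x)\ge|x|_2^2/n\ge\|x\|^2/n^2$. Along a solution, put $z_k=Z_kx$ and $v=(F+\bar\lambda_kI)^{-1}z_{k-1}$. Then $z_{k-1}=\dot v+\bar\lambda_kv$ and $z_k=\dot v-\lambda_kv$, so that
\[
\frac{d}{dt}|z_k-z_{k-1}|_2^2=4\sigma_k^2\frac{d}{dt}|v|_2^2=2\sigma_k\big(|z_k|_2^2-|z_{k-1}|_2^2\big).
\]
With $\sigma_0:=0$, summation by parts gives $\dot H_0=-2\sum_{k=0}^{n-1}(\sigma_{k+1}-\sigma_k)|z_k|_2^2\le0$.

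To bound $Z_k$, let $b=(\sqrt{2\sigma_j})_{j\le k}$, and let $\Lambda$ be the lower triangular matrix with diagonal $(\bar\lambda_j)_{j\le k}$ and $\Lambda+\Lambda^*=-bb^T$. Then
\[
1+b^T(sI+\Lambda)^{-1}b=\frac{\det(sI-\Lambda^*)}{\det(sI+\Lambda)}=\prod_{j\le k}\frac{s-\lambda_j}{s+\bar\lambda_j},
\]
whence $Z_k=I-\int_0^\infty(b^Te^{\Lambda t}b)e^{Ft}dt$. Both Gramians of $(\Lambda,b,b^T)$ equal the identity, so
\[
\int_0^\infty|b^Te^{\Lambda t}b|\,dt\le2\int_0^\infty|e^{\Lambda^*t}b|_2\,|e^{\Lambda t}b|_2\,dt\le2k .
\]
Thus $|Z_kx|_2\le(2k+1)\|x\|$ and $H_0(x)\le16n^3\|x\|^2$. Take $H=H_0/(16n^3)$.
\end{proof}

The second lemma is a truncated Sobolev inequality and is the source of the factor $\phi$. Given an $L$-Lipschitz function $A$ on $\R^N$, a point $a$ and $\delta>0$, let
\begin{equation}\label{eq:M}
\cM_aW(x):=\frac1{N(6\delta)^N}\sum_{i=1}^N\int_{|\xi-a|_\infty\le3\delta}W\big(L^{-1}\partial_iA(\xi)x\big)\,d\xi .
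\end{equation}
The derivatives exist almost everywhere. The matrices $L^{-1}\partial_iA(\xi)$ are contractions in every norm for which $A$ is $L$-Lipschitz.

\begin{lemma}\label{lem:sob}
There is a number $K=C\phi(n)^2\ge1$ with the following property. If $A:\R^N\to\R^{n\times n}$ is $L$-Lipschitz for a norm $u$, if $W\in\Sigma$ satisfies $W\le3u^p$, and if $|\theta-a|_\infty\le2\delta$, then
\[
W\big((A(\theta)-A(a))x\big)\le(KL\delta)^p\big(\cM_aW(x)+n^{-p/2}u(x)^p\big).
\]
\end{lemma}

\begin{proof}
By scaling, assume $L=\delta=1$. Let $\Omega$ be the cube in \eqref{eq:M}, $w=W^{1/p}$ and $g(\xi)=\sum_iw(\partial_iA(\xi)x)$. Then $\|g\|_{L^p(\Omega)}\le C(\cM_aW(x))^{1/p}$. Let $A_t(\eta)$ be the mean of $A$ over the cube of center $\eta$ and radius $t$, and set $\eps=n^{-p/(2N)}$. Differentiating in $t$ and exchanging the integrals gives, for $\eta\in\{\theta,a\}$,
\[
w\big((A_1(\eta)-A_\eps(\eta))x\big)\le\int_{|\xi-\eta|_\infty\le1}g(\xi)\,\kappa(|\xi-\eta|_\infty)\,d\xi,\qquad
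\kappa(r):=\int_{\max(r,\eps)}^1t^{-N}dt .
\]
We have $\kappa(r)\le\log(1/r)$ if $N=1$, and $\kappa(r)\le\max(r,\eps)^{1-N}$ otherwise. The norm of this kernel in $L^{p/(p-1)}$ is therefore at most $C$ if $N<p$, at most $C(1+\log(1/\eps))^{1-1/p}$ if $N=p$, and at most $C\eps^{1-N/p}$ if $N>p$. In each case, H\"older's inequality bounds the integral by $C\phi(n)^2\|g\|_{L^p(\Omega)}$.

Next, differentiating $A_1$ along the segment from $a$ to $\theta$ gives $w((A_1(\theta)-A_1(a))x)\le\int_\Omega g$. Finally,
\[
w\big((A(\eta)-A_\eps(\eta))x\big)\le3^{1/p}\eps\,u(x)\le C\phi(n)^2n^{-1/2}u(x).
\]
The result follows from the triangle inequality for $w$.
\end{proof}

The last lemma is needed only for the lower bound with $N=p=2$.

\begin{lemma}\label{lem:mix}
Let $m\ge2$ and $k=10m^4$. There are a norm on $\R^k$, an orthogonal matrix $U$ and a partition of the coordinates into $m$ classes such that
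\[
\|UD(w)\|\le40\,|w|_2/\sqrt m\qquad\text{for all }w\in\R^m,
\]
where $D(w)$ multiplies the coordinates of class $j$ by $w_j$.
\end{lemma}

\begin{proof}
Let $d=10m^2$ and $E=(\R^d)^m$, with $\|x\|_0=\max_j|x_j|_2$. The $j$-th block forms class $j$. Take a $(\sqrt m/2)$-net $\mathcal N$ of the sphere $|w|_2=\sqrt m$ with at most $5^m$ points. Its convex hull contains the ball of radius $\sqrt m/2$, and $|D(w)x|_2\le\sqrt m\|x\|_0$ for $w\in\mathcal N$.

A given block of a uniformly random unit vector of $E$ has squared length above $4/m$ with probability at most $e^{d(\log4-3)/2}\le e^{-d/2}$ \cite[Lemma 2.2]{DG}. Let $U_1,\dots,U_m$ be independent Haar orthogonal matrices on $E$, with indices taken modulo $m$. For fixed $x$ and $w\in\mathcal N$, the inequality $\|U_iD(w)x\|_0\le2\|x\|_0$ then fails with probability at most $me^{-d/2}$.

Apply each product
\[
U_{i+m}D(w^m)\cdots U_{i+1}D(w^1),\qquad1\le i\le m,\quad w^1,\dots,w^m\in\mathcal N,
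\]
to each of the $10m^3$ coordinate vectors. Every random factor is independent of those applied before it. The probability that some step more than doubles the norm is thus at most $10m^65^{m^2}e^{-5m^2}<1$. Fix matrices for which this does not happen. All the products then have norm at most $10m^32^m\le20^m$.

On $\R^k=E^m$, let $D(w)$ act on each copy of $E$, let $U$ send the $i$-th copy to the next one through $U_i$, and extend $\|\cdot\|_0$ by taking the maximum over the copies. Then
\[
\|x\|:=\sup\big\{20^{-t}\|UD(w^t)\cdots UD(w^1)x\|_0:\ t\ge0,\ w^1,\dots,w^t\in\mathcal N\big\}
\]
is finite and is a norm. It satisfies $\|UD(w)\|\le20$ on $\mathcal N$, and convexity concludes the proof.
\end{proof}

\section{Main results}\label{sec:main}

Section \ref{sec:low} constructs systems that fail the constant dwell-time test, which is the easier one to pass. Section \ref{sec:up} gives a guarantee for the minimum dwell-time test, which is the harder one. Both bounds therefore apply to both tests. The case without jumps is treated in Section \ref{sec:rob}, and consequences for computation in Section \ref{sec:comp}. Throughout, $\phi$ is given by \eqref{eq:law} and
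\[
\psi(n):=1\quad\text{if }N=p\ge4,\qquad\psi(n):=\phi(n)\quad\text{otherwise}.
\]

\subsection{Lower bound under constant dwell-time}\label{sec:low}

Our systems have the form $A=A_0-\beta I$, with $0\in\cP$ and $A_0(0)=0$. The idea is to let the parameter leave the origin and return to it, by jumping or by drifting. The Lyapunov function does not record which excursion was made, so a single form must accommodate all of them.

Let $\cJ:=\{e^{A_0(\theta)\bT}:\theta\in\cP\}$. Let $\cR_h$ be the set of transition matrices of $\dot x=A_0(\rho)x$ along flow paths from $0$ to $0$ of duration at most $h$. We say that a set $\cR$ of matrices has \emph{gain} $\Gamma>1$ if there are finitely many nonzero vectors $z_j$ such that
\begin{equation}\label{eq:gain}
\sum_j\sup_{\Phi\in\cR}W(\Phi z_j)\ge\Gamma^p\sum_jW(z_j)
\end{equation}
for every nonnegative form $W$ of degree $p$. This is a dual certificate of the kind used for switched systems in \cite{Legat}.

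\begin{lemma}\label{lem:trip}
The system $A_0-\beta I$ fails the constant dwell-time test of degree $p$ if
\begin{enumerate}[(a)]
\item $\cJ$ has gain $\Gamma$ and $\beta\le(\log\Gamma)/(2\bT)$, or
\item $\cR_h$ has gain $\Gamma$, $h\le\bT$ and $\beta\le(\log\Gamma)/(2h)$.
\end{enumerate}
If $\cR_h$ has gain $\Gamma$ and $\beta\le(\log\Gamma)/h$, then \eqref{eq:stat} has no solution.
\end{lemma}

\begin{proof}
By compactness, a solution $V$ remains a solution when $\beta$ is slightly decreased. It is therefore enough to show that a solution forces $\beta$ to be at least the stated threshold. Let $\Psi(\tau)=\sum_jV(\tau,0,z_j)>0$.

In case (a), let $\Phi=e^{A_0(\theta)\bT}$. Using \eqref{eq:jump} and \eqref{eq:flow} alternately,
\begin{align*}
V(\bT,0,z)&\ge V(0,\theta,z)\ge e^{-p\beta\bT}V(\bT,\theta,\Phi z)\\
&\ge e^{-p\beta\bT}V(0,0,\Phi z)\ge e^{-2p\beta\bT}V(\bT,0,\Phi z).
\end{align*}
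By \eqref{eq:gain}, this gives $e^{2\beta\bT}\ge\Gamma$.

In case (b), let $q=\lfloor\bT/h\rfloor\ge\bT/(2h)$. Resting at the origin extends each path to duration $\bT/q$ without changing its matrix in $\cR_h$. Hence $\Psi(\tau)\ge(\Gamma e^{-\beta\bT/q})^p\,\Psi(\tau+\bT/q)$. Iterating $q$ times and using $\Psi(0)\le\Psi(\bT)$ gives $e^{\beta\bT}\ge\Gamma^q$.

For the last assertion, \eqref{eq:stat} gives in the same way $\Psi(\bT)\ge(\Gamma e^{-\beta h})^p\,\Psi(\bT)$.
\end{proof}

\begin{theorem}[Lower bound]\label{th:low}
Let $N\ge1$ and let $p\ge2$ be even. There is $c=c(N,p)>0$ such that, for all $n\ge2$ and $L,\nu,\bT>0$, some system \eqref{eq:sys} on some box $\cP\subset\R^N$ has a constant $(\alpha,L)$-Lyapunov norm with
\[
\alpha\ge c\Big(\frac{\log n}{\bT}+\psi(n)\sqrt{L\nu}\Big)
\]
and fails the constant dwell-time test of degree $p$.
\end{theorem}

\begin{proof}
We may always add parameters on which $A_0$ does not depend. We may also add states on which it vanishes, using the maximum of the norms of the two components. Gains are preserved in both cases.

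\medskip\noindent\emph{Step 1: planar systems.}
Let $q=p+2$, let $u_j\in\R^2$ be the unit vector at angle $2\pi j/q$, $1\le j\le q$, and let $\|x\|=\max_ju_j^Tx$. The unit ball is a regular polygon. Its vertex $y_j$ at angle $(2j+1)\pi/q$ has Euclidean length $\Gamma_0=1/\cos(\pi/q)>1$, and $\Pi_j=y_ju_j^T$ is a projection of norm one.

Since $q>p$, the mean of a form $W$ of degree $p$ over $q$ equally spaced points of a circle centered at the origin equals its mean over that circle. Hence $\sum_jW(y_j)=\Gamma_0^p\sum_jW(u_j)$. When $W\ge0$, its mean over the unit circle is an $L^1$ norm and so controls its coefficients. There is thus $\eps\in(0,1)$, depending only on $p$, such that
\begin{equation}\label{eq:poly}
\sum_jW(y_j')\ge\Gamma_0^{p/2}\sum_jW(u_j)\qquad\text{whenever }W\ge0\text{ and }\max_j\|y_j'-y_j\|\le3\eps .
\end{equation}
For $\omega>0$ and $r=2\omega/L$, define
\[
A_0(\theta)=\omega\sum_{j=1}^q\big(1-|\theta/r-j|\big)_+(\Pi_j-I),\qquad\theta\in[0,qr].
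\]
This function is $L$-Lipschitz and has norm at most $2\omega$. Its flows do not increase $\|\cdot\|$, so $A_0-\beta I$ has a constant $(\beta,L)$-Lyapunov norm. Moreover, $\|e^{A_0(jr)t}u_j-y_j\|\le2e^{-\omega t}$.

With $\omega=\log(2/\eps)/\bT$, \eqref{eq:poly} shows that $\cJ$ has gain $\sqrt{\Gamma_0}$. Lemma \ref{lem:trip}(a) gives an example with $\alpha=c/\bT$.

Take instead $\omega=\sqrt{\eps L\nu/(4q)}$ and start from $u_j$. Move the parameter to $jr$ at speed $\nu$, rest there for a time $\log(2/\eps)/\omega$, and return. Each of the two transits displaces the state by at most $2\omega qr/\nu=\eps$, so the final state is within $3\eps$ of $y_j$. Thus $\cR_h$ has gain $\sqrt{\Gamma_0}$ for $h=C/\sqrt{L\nu}$. If $h\le\bT$, Lemma \ref{lem:trip}(b) gives an example with $\alpha=c\sqrt{L\nu}$.

\medskip\noindent\emph{Step 2: a general construction.}
Suppose that we are given a norm on $\R^k$, a function $B:[0,1]^N\to\R^{k\times k}$, finitely many pairs of nonzero vectors $x_j,y_j$, and a number $K_0>0$, such that
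\begin{enumerate}[(i)]
\item $B$ is $1$-Lipschitz and vanishes on the face $\theta_1=0$;
\item $\sum_jW(x_j)=\sum_jW(y_j)$ for every form $W$ of degree $p$;
\item for each $j$, there is a polygonal path from $0$, of length at most $3$, along which $B(\theta)x_j$ is a nonnegative multiple of $y_j$, and at whose end $B(\theta)x_j=K_0y_j$.
\end{enumerate}
Equip $\R^k\times\R^k$ with the maximum of the two norms. On $\cP=[-r,r]\times[0,r]^{N-1}$, put $\hat\theta=(|\theta_1|,\theta_2,\dots,\theta_N)/r$ and
\begin{equation}\label{eq:A0}
A_0(\theta)=Lr\begin{bmatrix}0&0\\B(\hat\theta)&0\end{bmatrix}\ \text{ if }\theta_1\ge0,\qquad
A_0(\theta)=Lr\begin{bmatrix}0&B(\hat\theta)\\0&0\end{bmatrix}\ \text{ if }\theta_1\le0 .
\end{equation}
By (i), $A_0$ is $L$-Lipschitz and $\|A_0\|\le Lr$. Hence $A_0-\beta I$ has a constant $(\beta-Lr,L)$-Lyapunov norm.

Follow the path in (iii), scaled by $r$, at speed $\nu$. Rest at its end for a time $8/(LrK_0)$ and return along the same path. This maps $(x_j,0)$ to $(x_j,ty_j)$ with $t\ge8$. By shortening first the rest and then the path, we obtain every $t\in[0,8]$. The reflected paths map $(0,x_j)$ to $(ty_j,x_j)$.

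By Chebyshev's extremal property, a monic polynomial of degree $p$ reaches modulus at least $(s/4)^p$ on $[0,s]$. The coefficient of $t^p$ in $W(x_j,ty_j)$ is $W(0,y_j)$, so for $W\ge0$,
\begin{equation}\label{eq:cheb}
\max_{0\le t\le s}W(x_j,ty_j)\ge(s/4)^pW(0,y_j).
\end{equation}
The same holds with the components exchanged. Taking $s=8$, summing and using (ii), we see that $\cR_h$ has gain $2$ for $h=6r/\nu+8/(LrK_0)$, with the vectors $(x_j,0)$ and $(0,x_j)$. Choose $r=\sqrt{\nu/(LK_0)}$ and $\beta=(\log2)/(2h)$. If $K_0\ge100$, then
\begin{equation}\label{eq:amp}
h=\frac{14}{\sqrt{K_0L\nu}},\qquad
\alpha=\beta-Lr=\Big(\frac{\log2}{28}-\frac1{K_0}\Big)\sqrt{K_0L\nu}\ge\frac{\sqrt{K_0L\nu}}{100},
\end{equation}
and the test fails whenever $h\le\bT$.

\medskip\noindent\emph{Step 3: drift when $N>p$.}
We use the $p$-wise independent sign vectors that come from BCH codes, as in \cite{ABI}. Let $k$ be the largest power of two with $2k\le n$. Index the coordinates by the field $\mathbb F_k$, and let $\chi(t)=(-1)^{\operatorname{Tr}t}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. For each of the $m=k^{p/2}$ polynomials $f(t)=a_1t+a_3t^3+\dots+a_{p-1}t^{p-1}$ over $\mathbb F_k$, set
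\[
y_f=\big(\chi(f(t))\big)_{t},\qquad x_f=\big(\chi(f(t)+t^{p+1})\big)_{t}.
\]

It is enough to check (ii) for a monomial of degree $p$. Let $S$ be the set of coordinates with odd exponent, so that $|S|$ is even and at most $p$. If $S$ is empty, both sums equal $m$. Otherwise, each is $\pm\sum_f\chi(\sum_{t\in S}f(t))$. This vanishes unless $\sum_{t\in S}t^i=0$ for all odd $i<p$. By squaring, and because $|S|$ is even, these identities would extend to all $0\le i\le p$. That contradicts the invertibility of the Vandermonde matrix of $S$. Both sums are therefore zero.

Weil's bound states that $|\sum_t\chi(g(t))|\le(\deg g-1)\sqrt k$ for every polynomial $g$ of odd degree over $\mathbb F_k$ \cite[Theorem 5.38]{LN}. Thus $|x_{f'}^Ty_f|\le p\sqrt k$ for all $f,f'$. Let $\|x\|=\max_f|x_f^Tx|$. This is a norm, because the $x_f$ with $f(t)=a_1t$ form an orthogonal basis. The matrices $B_f=y_fx_f^T/(p\sqrt k)$ satisfy
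\[
\|B_f\|\le1,\qquad B_fx_f=(\sqrt k/p)\,y_f .
\]

Divide $[0,1]^N$ into $\lceil m^{1/N}\rceil^N$ equal cubes. Their radius $\eps$ is at least $m^{-1/N}/4$. Assign to each $f$ its own cube, with center $\theta^f$, and let
\begin{equation}\label{eq:bumps}
B(\theta)=\sum_f\big(\eps-|\theta-\theta^f|_\infty\big)_+B_f .
\end{equation}
This function is $1$-Lipschitz on each cube and vanishes on their boundaries, which gives (i). For (iii), recall that $N>p\ge2$. Move inside the face $\theta_1=0$, then along a grid line parallel to the first axis up to a corner of the cube of $f$, and then straight to $\theta^f$. The function $B$ vanishes on the first two segments. We obtain
\[
K_0=\eps\sqrt k/p\ge k^{(1-p/N)/2}/(4p)\ge c\,\phi(n)^2 .
\]

\medskip\noindent\emph{Step 4: drift when $N=p=2$.}
Disjoint bumps now give only a bounded $K_0$. We replace them by overlapping truncated logarithms, the classical test functions for the critical Sobolev embedding \cite{Moser}. For large $n$, let $q\ge2$ be the largest integer with $20q^8\le n$, and put $m=q^2$ and $\eps=1/(2q)$. Let $\theta^1,\dots,\theta^m$ be the points of $\eps\mathbb Z^2\cap(1/2,1]^2$, and define
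\[
d_j(\theta)=\max(\eps,|\theta-\theta^j|_\infty),\qquad w_j(\theta)=\Big(\log\frac1{2d_j(\theta)}\Big)_+ .
\]
Then $w_j=0$ on the face $\theta_1=0$ and $w_j(\theta^j)=\log q$. Along a segment traversed at unit speed, $|\dot w_j|\le1/d_j$ almost everywhere. For each $i\ge0$, at most $C4^i$ indices satisfy $d_j(\theta)\le2^i\eps$. Summing over dyadic scales gives $\sum_jd_j(\theta)^{-2}\le Cm\log q$, and therefore
\[
|w(\theta)-w(\eta)|_2\le C_0\sqrt{m\log q}\,|\theta-\eta|_\infty
\]
for an absolute constant $C_0$. With the norm and matrices of Lemma \ref{lem:mix}, the function
\[
B(\theta)=\frac{UD(w(\theta))}{40C_0\sqrt{\log q}}
\]
satisfies (i). As pairs of vectors, take $(e,Ue)$, where $e$ runs through the coordinate vectors. Both sums in (ii) equal the trace of the quadratic form $W$. For $e$ of class $j$, the segment from $0$ to $\theta^j$ satisfies (iii) with
\[
K_0=\sqrt{\log q}/(40C_0)\ge c\,\phi(n)^2 .
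\]
The state dimension is $2k=20q^8\le n$.

\medskip\noindent\emph{Step 5: jumps.}
The function \eqref{eq:bumps} is defined, and (i) and (ii) hold, for every $N\ge1$. Insert it in \eqref{eq:A0} with $r=1/(L\eps\bT)$, where $\eps$ is the radius of the cubes. Then $\|A_0\|\le1/\bT$. As $\theta/r$ ranges over the cube of $f$, the matrix $e^{A_0(\theta)\bT}$ maps $(x_f,0)$ to $(x_f,ty_f)$ for all $t\in[0,\sqrt k/p]$. The reflected cube acts in the same way on $(0,x_f)$. By \eqref{eq:cheb} and (ii), $\cJ$ has gain $\sqrt k/(4p)$ for large $n$. Lemma \ref{lem:trip}(a) then gives an example with
\[
\alpha=\frac1{\bT}\Big(\frac12\log\frac{\sqrt k}{4p}-1\Big)\ge\frac{c\log n}{\bT}.
\]

\medskip\noindent\emph{Step 6: conclusion.}
Steps 2--5 apply once $n$ exceeds a threshold depending only on $N$ and $p$. Step 1 covers the smaller values of $n$, as well as the drift when $\psi=1$. For every $n\ge2$ we thus have a first example with $\alpha\ge c(\log n)/\bT$. We also have a second one with $\alpha\ge c\psi(n)\sqrt{L\nu}$, valid if $h\le\bT$, where $h\le C/(\psi(n)\sqrt{L\nu})$. If $h\le\bT$, take the example with the larger rate. If $h>\bT$, then $\psi(n)\sqrt{L\nu}\le C/\bT$ and the first example suffices.
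\end{proof}

\subsection{Upper bound under minimum dwell-time}\label{sec:up}

We now convert an arbitrary Lyapunov norm into a solution of the test. We first build local forms around the points of a grid. Each is valid for a limited time $h$ and depends on an age $s\in[0,h]$. We then remove the age by integration, over regions that shrink exactly at speed $\nu$.

\begin{theorem}[Upper bound]\label{th:up}
Let $N\ge1$ and let $p\ge2$ be even. There is $C=C(N,p)$ such that, for all $n\ge2$ and $L,\nu,\bT>0$, every system \eqref{eq:sys} having an $(\alpha,L)$-Lyapunov norm with
\[
\alpha\ge C\Big(\frac{\log n}{\bT}+\phi(n)\sqrt{L\nu}\Big)
\]
passes the minimum dwell-time test of degree $p$.
\end{theorem}

\begin{proof}
Until the last paragraph we replace $A$ by $A+\alpha I$, so that Definition \ref{def:norm} holds with rate zero. Extend $A$ and the norms to $\theta\in\R^N$ through the coordinatewise projection onto $\cP$. This projection is $1$-Lipschitz, so (a)--(c) are preserved. With $K$ from Lemma \ref{lem:sob}, set
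\[
\beta=\sqrt{KL\nu},\qquad h=1/\beta,\qquad\delta=\nu h,\qquad\text{so that }L\delta\le KL\delta=\beta .
\]
For $a,b\in\delta\mathbb Z^N$, write $b\sim a$ if $|a-b|_\infty\le\delta$. There are $3^N$ such points $b$, including $a$. Let $F_a=A(a)-2\beta I$.

\medskip\noindent\emph{Step 1: local norms.}
Let $\xi$ be a flow path that stays within $\delta$ of $a$. Then $A(a)-A(\xi(t))$ has norm at most $\beta$ in all the given norms. Variation of constants, property (a) and Gronwall's inequality yield
\begin{equation}\label{eq:gron}
\|e^{F_at}x\|_{\tau+t,\xi(t)}\le e^{-\beta t}\|x\|_{\tau,\xi(0)} .
\end{equation}
For $s\in[0,h]$, let $u_{a,s,\tau}$ be the norm whose unit ball is the convex hull of the unit balls of $\|\cdot\|_{\tau,\xi}$ over $|\xi-a|_\infty\le\nu(h-s)$. It is continuous in $(s,\tau)$, and $A$ is $L$-Lipschitz for it. Apply \eqref{eq:gron} to the paths that go straight to $a$ at speed $\nu$ and stop there. This gives
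\begin{equation}\label{eq:u1}
u_{a,s+t,\tau+t}(e^{F_at}x)\le e^{-\beta t}u_{a,s,\tau}(x),\qquad0\le t\le h-s .
\end{equation}
The definition also gives
\begin{equation}\label{eq:u2}
u_{b,0,\tau}\le u_{a,h,\tau}\ \text{ for }b\sim a,\qquad u_{a,s,0}\le v:=\max_{\theta\in\cP}\|\cdot\|_{0,\theta}.
\end{equation}
By John's theorem, there are forms $Q_a(s,\tau,\cdot)\in\Sigma$, continuous in $(s,\tau)$ and independent of $\tau$ for $\tau\ge\bT$, with $n^{-p/2}u_{a,s,\tau}^p\le Q_a\le u_{a,s,\tau}^p$.

\medskip\noindent\emph{Step 2: a form for the jump condition.}
Let $v_a(x)=\sup_{t\ge0}v(e^{F_at}x)$. Property (b) and \eqref{eq:gron}, for constant paths, show that $F_a$ is Hurwitz and that $v\le v_a\le\|\cdot\|_{\bT,\xi}$ whenever $|\xi-a|_\infty\le\delta$. The matrices $e^{F_at}$ are contractions for the norm $v_a$. Let $H_a$ be the corresponding form in Lemma \ref{lem:sym}, and let
\[
G_a(\tau,x):=H_a\big(e^{F_a(\bT-\tau)_+}x\big)^{p/2}.
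\]
This is a positive definite form in $\Sigma$, and $t\mapsto G_a(\tau+t,e^{F_at}x)$ is nonincreasing. By \eqref{eq:gron}, the norm $G_a(\tau,\cdot)^{1/p}$ is at most $\|\cdot\|_{\tau,\xi}$ for $|\xi-a|_\infty\le\delta$. Consequently,
\begin{equation}\label{eq:G}
G_a(\tau,\cdot)\le u_{a,s,\tau}^p,\qquad G_a(\bT,\cdot)\ge(16n^5)^{-p/2}v^p .
\end{equation}

\medskip\noindent\emph{Step 3: local forms.}
In the spirit of the Lyapunov iterations of \cite{AndoShih,PJ}, consider the equation
\begin{equation}\label{eq:fix}
\begin{split}
W_a(s,\tau,x)={}&G_a(\tau,x)+\frac1{2\cdot3^N}\sum_{b\sim a}W_b\big(0,\tau+h-s,e^{F_a(h-s)}x\big)\\
&+\beta\int_0^{h-s}(Q_a+\cM_aW_a)\big(s+t,\tau+t,e^{F_at}x\big)\,dt .
\end{split}
\end{equation}
We solve it in the Banach space of families of forms of degree $p$ that are continuous in $(s,\tau)$, independent of $\tau$ for $\tau\ge\bT$, and have finite norm $\sup|W_a(s,\tau,x)|/u_{a,s,\tau}(x)^p$. By \eqref{eq:u1} and \eqref{eq:u2}, the linear part of the right-hand side has norm at most
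\[
\sup_s\Big[\tfrac12e^{-p\beta(h-s)}+\tfrac1p\big(1-e^{-p\beta(h-s)}\big)\Big]\le\tfrac12 .
\]
By \eqref{eq:G}, the constant part has norm at most $1+1/p\le3/2$. The iteration started at zero stays in $\Sigma$. It therefore converges to a solution with
\[
W_a(s,\tau,\cdot)\in\Sigma,\qquad G_a\le W_a\le3u_{a,s,\tau}^p .
\]

Let $\mathcal D$ be the derivative in the direction $(1,1)$ of the $(s,\tau)$-plane. Along $t\mapsto(s+t,\tau+t,e^{F_at}x)$, the first term of \eqref{eq:fix} is nonincreasing and the second is constant. It follows that $\mathcal DW_a$ exists, is bounded and is continuous for $\tau\ne\bT$, and that
\[
\mathcal DW_a+\partial_xW_a\,F_ax\le-\beta(Q_a+\cM_aW_a).
\]
For $|\theta-a|_\infty\le2\delta$, apply \eqref{eq:young} with $y=(A(\theta)-A(a))x/\beta$, and then Lemma \ref{lem:sob}. Since $KL\delta=\beta$, we get
\[
\partial_xW_a\,(A(\theta)-A(a))x\le(p-1)\beta W_a+\beta(Q_a+\cM_aW_a).
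\]
Adding the last two inequalities and using $\partial_xW_a\,x=pW_a$ gives
\begin{equation}\label{eq:loc}
\mathcal DW_a+\partial_xW_a\,A(\theta)x\le3p\beta W_a,\qquad|\theta-a|_\infty\le2\delta .
\end{equation}

Let $\omega=\beta\log(2\cdot3^N)$ and $\gamma=3p\beta+\omega$. For $\eps>0$, define
\[
Y_a(s,\tau,x):=\frac{e^{\omega s}}{\eps}\int_\tau^{\tau+\eps}W_a(s,t,x)\,dt .
\]
Both $\partial_\tau Y_a$ and $\mathcal DY_a$ are continuous, so $Y_a$ is $C^1$. From \eqref{eq:loc}, and from \eqref{eq:fix} at $s=h$, we obtain
\begin{align}
\partial_sY_a+\partial_\tau Y_a+\partial_xY_a\,A(\theta)x&\le\gamma Y_a,\qquad|\theta-a|_\infty\le2\delta,\label{eq:Y1}\\
\sum_{b\sim a}Y_b(0,\tau,x)&\le Y_a(h,\tau,x).\label{eq:Y2}
\end{align}
By \eqref{eq:u2} and continuity, we can fix $\eps$ so small that $Y_a(s,0,\cdot)\le8\cdot3^Nv^p$ for all $s$ and for the finitely many $a$ within $2\delta$ of $\cP$.

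\medskip\noindent\emph{Step 4: gluing.}
Let $\mathcal C_b$ be the cube of center $b$ and side $\delta$, and define
\[
s_b(\theta):=\big(h-\operatorname{dist}(\theta,\mathcal C_b)/\nu\big)_+,\qquad
X(\tau,\theta,x):=\sum_b\int_0^{s_b(\theta)}Y_b(s,\tau,x)\,ds .
\]
If $\theta\in\mathcal C_a$, then $s_a(\theta)=h$, only the terms with $b\sim a$ are present, and these satisfy $|\theta-b|_\infty\le3\delta/2$. The function $X$ is positive definite in $x$, $C^1$ in $\tau$ and locally Lipschitz in $\theta$. It is independent of $\tau$ for $\tau\ge\bT$.

Almost every $\theta$ lies in the interior of some $\mathcal C_a$ and is a point of differentiability of all the $s_b$. At such a point, $\partial_\theta s_a=0$, and $\partial_\theta s_b\,\mu\le1$ for $|\mu|_\infty\le\nu$. Omitting the arguments $\tau,x$ and using \eqref{eq:Y1} for the second line,
\begin{align*}
\partial_\theta X\mu&\le\sum_{b\sim a,\ b\ne a}Y_b(s_b),\\
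\partial_\tau X+\partial_xX\,A(\theta)x&\le\gamma X+\sum_{b\sim a}\big(Y_b(0)-Y_b(s_b)\big).
\end{align*}
Their sum, together with \eqref{eq:Y2}, gives
\begin{equation}\label{eq:X}
\partial_\tau X+\partial_\theta X\mu+\partial_xX\,A(\theta)x\le\gamma X+\sum_{b\sim a}Y_b(0)-Y_a(h)\le\gamma X .
\end{equation}
For $\theta,\eta$ within $\delta/2$ of $\cP$, the choice of $\eps$ and \eqref{eq:G} give
\begin{equation}\label{eq:Xb}
X(0,\theta,\cdot)\le8\cdot9^Nh\,v^p,\qquad X(\bT,\eta,\cdot)\ge(16n^5)^{-p/2}h\,v^p .
\end{equation}
Convolve $X$ in $\theta$ with a smooth probability density of small support. The result $\tilde X$ is $C^1$ and satisfies \eqref{eq:Xb} on $\cP$. Since $A$ is Lipschitz and $X$ is uniformly positive definite on compact sets, $\tilde X$ also satisfies \eqref{eq:X} everywhere on $[0,\bT]\times\cP$, with right-hand side $2\gamma\tilde X$, once the support is small enough.

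Finally, let $R=8\cdot9^N(16n^5)^{p/2}$ and $V=R^{\tau/\bT}\tilde X$. Condition \eqref{eq:jump} follows from \eqref{eq:Xb}. For the original matrix $A$, the left-hand side of \eqref{eq:flow} is at most $(2\gamma+(\log R)/\bT-p\alpha)V$. That of \eqref{eq:stat} is at most $(2\gamma-p\alpha)V$, because $\partial_\tau\tilde X=0$ at $\tau=\bT$. Since $\gamma\le C\phi(n)\sqrt{L\nu}$ and $\log R\le C\log n$, both are negative under the hypothesis of the theorem.
\end{proof}

Theorems \ref{th:low} and \ref{th:up} show that the worst-case loss of either test has the order \eqref{eq:law}, except possibly when $N=p\ge4$.

\subsection{Connection with robust stability}\label{sec:rob}

Without jumps, only the second term of \eqref{eq:law} remains. For $p=2$, this gives the worst-case loss of the classical parameter-dependent quadratic test.

\begin{proposition}[Robust stability]\label{prop:rob}
Let $n\ge2$ and $L,\nu>0$. If a continuous family of norms $\|\cdot\|_\theta$ satisfies (a) and (c) of Definition \ref{def:norm} with $\alpha>C\phi(n)\sqrt{L\nu}$, then \eqref{eq:stat} has a solution of degree $p$. Conversely, there is a system with a constant $(\alpha,L)$-Lyapunov norm, $\alpha\ge c\psi(n)\sqrt{L\nu}$, for which it has none.
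\end{proposition}

\begin{proof}
Let $M$ be the maximum of $\|x\|_\theta/\|x\|_\eta$ over $x\ne0$ and $\theta,\eta\in\cP$. Then $M^{\min(\tau/\bT,1)}\|\cdot\|_\theta$ is an $(\alpha-(\log M)/\bT,L)$-Lyapunov norm, and Theorem \ref{th:up} applies for large $\bT$. For the converse, use the second example of Step 6 in the proof of Theorem \ref{th:low}, which does not depend on $\bT$, and the last assertion of Lemma \ref{lem:trip}.
\end{proof}

\subsection{Computational considerations}\label{sec:comp}

Theorem \ref{th:low} concerns the exact infinite-dimensional conditions. No increase of the degree in $(\tau,\theta)$ in the sum of squares programs of \cite{BK}, and no other choice of basis functions, can therefore overcome it. Theorem \ref{th:up} also concerns the exact conditions, and gives no bound on the size of a relaxation.

\begin{remark}[Polynomial data]
For $p=2$, the systems in Theorem \ref{th:low} can be taken polynomial in $\theta$, as sum of squares programming requires. In each construction, before extra states are added, $\sum_jW(z_j)$ is a positive multiple of the trace of $W$. A small uniform perturbation of $A_0$ thus changes the gain and the decay rate by arbitrarily little. Extend and mollify $A_0$, approximate it in $C^1$ by a polynomial, subtract the value at the origin, and multiply by a factor slightly below one to restore the Lipschitz constant.
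\end{remark}

\begin{remark}[Affine data]
The growth of $\phi$ requires nonlinear parameter dependence. If $A(\theta)=A^0+\sum_i\theta_iA^i$, replace \eqref{eq:M} by $\cM_aW(x)=N^{-1}\sum_iW(A^ix/L)$. The triangle inequality for $W^{1/p}$ gives the conclusion of Lemma \ref{lem:sob} with $K=2N$, also after $A$ is extended by projection. Theorem \ref{th:up} then holds with $\phi$ replaced by $1$, for every $N$.
\end{remark}

\section{Examples}\label{sec:ex}

The first example shows both sources of conservatism on a planar system. The second compares quadratic and quartic Lyapunov functions in large dimension.

\subsection{Example 1}

Consider the following continuous-time variant of a pair of matrices from \cite{AndoShih}. Let $\cP=[-15,15]$ and $A=A_0-I$, with
\[
A_0(\theta)=\theta\begin{bmatrix}0&0\\1&-1\end{bmatrix}\ \text{ if }\theta\ge0,\qquad
A_0(\theta)=\theta\begin{bmatrix}1&1\\0&0\end{bmatrix}\ \text{ if }\theta\le0 .
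\]
The maximum norm is a constant $(1,2)$-Lyapunov norm, so stability requires neither a dwell-time nor a rate bound.

Take an excursion of the parameter with $\int|\rho|\,dt=w$, and let $s=1-e^{-w}$. Under $A_0$, a positive excursion maps $(1,0)$ to $(1,s)$, and a negative one maps $(0,1)$ to $(-s,1)$. The images are orthogonal, so the gain for $p=2$ is $\Gamma=\sqrt{1+s^2}$.

For $\bT=0.1$, jumps to $\pm15$ give $w=1.5$ and $(\log\Gamma)/(2\bT)>1.1$. By Lemma \ref{lem:trip}, both quadratic tests fail for every $\nu$. For $\nu=112.5$, drifting to $\pm15$ and back gives $w=2$, $h=4/15$ and $(\log\Gamma)/h>1.04$. The quadratic minimum dwell-time test then fails for every $\bT$.

\subsection{Example 2}

Take the system \eqref{eq:A0}, \eqref{eq:bumps} built for $p=2$, $N=3$ and $L=1$. It has $n=2k$ states and $K_0\ge k^{1/6}/8$. Choose $r$ and $\beta$ for the rate bound $\nu_0=10^4/K_0$. For large $n$, \eqref{eq:amp} shows that the system decays at rate at least $1$ under arbitrary parameter variations.

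By Lemma \ref{lem:trip}, the quadratic minimum dwell-time test fails for every $\bT$ as soon as $\nu\ge\nu_0$, and $\nu_0=O(n^{-1/6})$. By Theorem \ref{th:up}, the same system passes the quartic test for all $\nu\le c$ and $\bT\ge C\log n$. Going from degree two to degree four thus multiplies the certified rate bound by at least $cn^{1/6}$. The constants have not been optimized, and this comparison is asymptotic. Table \ref{tab} lists the corresponding orders for other values of $N$.

\begin{table}[ht]
\centering
\caption{Order in $n$ of the largest rate bound $\nu$ for which every system with a $(1,1)$-Lyapunov norm passes the minimum dwell-time test of degree $p$, when $\bT\ge C\log n$.}\label{tab}
\medskip
{\small\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
&$N=1$&$N=2$&$N=3$&$N=4$&$N=5$&$N=6$\\
\hline\hline
$p=2$&$1$&$(\log n)^{-1/2}$&$n^{-1/6}$&$n^{-1/4}$&$n^{-3/10}$&$n^{-1/3}$\\
$p=4$&$1$&$1$&$1$&between $(\log n)^{-3/4}$ and $1$&$n^{-1/10}$&$n^{-1/6}$\\
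\hline
\end{tabular}}
\end{table}

\section{Conclusion}

For a fixed number of parameters, and with the Lipschitz constant measured in a Lyapunov norm, the worst-case loss of the dwell-time conditions of \cite{BK} has been determined up to constant factors. Jumps cost $(\log n)/\bT$. The drift costs $\sqrt{L\nu}$ times a factor that is bounded for one parameter, a power of $\log n$ for two, and a power of $n$ for three or more. With forms of degree $p$, the transition occurs at $N=p$. The exact order for $N=p\ge4$ and the dependence of the constants on $N$ and $p$ remain open.

\end{document}
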